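# Riemannian Bandit Convex Optimization with $T^{1/2+o(1)}$ Regret in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm for adversarial one-point bandit convex optimization on Riemannian manifolds whose regret has the optimal exponent. On any compact geodesically convex subset of a Hadamard manifold, and on small convex sets in positive curvature, it has regret $T^{1/2+o(1)}$ and uses $T^{o(1)}$ operations per round. For each fixed $\gamma>0$, the regret is $T^{1/2+\gamma}$ and the cost per round is $T^\gamma$, up to factors polynomial in the dimension and in a smoothness constant of the metric. The bound holds with high probability against nonanticipating adversaries, for nonsmooth losses and noisy observations. It improves the $\widetilde O(T^{2/3})$ bound of Anonymous (2027), which requires smooth losses, a self-concordant barrier, and iterates that stay away from the boundary.

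## 1 Introduction

In Euclidean space, polynomial-time algorithms attain $\widetilde O(\mathrm{poly}(d)\sqrt T)$ regret against adversarial convex losses from one function value per round (Bubeck et al., 2021; Fokkema et al., 2024; Bakhtiari et al., 2026). The published rates on manifolds are slower. Wang et al. (2023) obtain $O(T^{3/4})$ for Lipschitz losses. Anonymous (2027, Theorem 1 and Corollary 1) obtains $\widetilde O(T^{2/3})$ for smooth losses, assuming that the iterates remain in a fixed compact subset of the interior.

This paper lowers the exponent to $1/2$ while keeping the computation polynomial in both $d$ and $T$. That requirement rules out keeping weights on a fine net of the domain, which would have $T^{\Omega(d)}$ points.

The first obstacle is computational. A gradient $g$ at $x$ gives a lower model $y\mapsto\langle g,\mathrm{Log}_x y\rangle$ that need not be convex in the comparator $y$. The model is, however, linear in the vector field $x\mapsto\mathrm{Log}_x y$. We therefore learn a Taylor polynomial of this field, which ranges over a convex body.

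The second obstacle is exploration. One function value must give estimates of the derivatives of the loss along many polynomial fields. These fields can be nearly linearly dependent, and the variance must not depend on their conditioning. We generate the query by following the fields in a fixed cyclic order for random lengths of time. We then integrate by parts in those times.

**Contributions.**

1. **Optimal regret exponent in almost linear time.** Theorem 1 and Corollary 1 give regret $T^{1/2+o(1)}$ in total time $T^{1+o(1)}$. They need no loss smoothness, no barrier, and no hypothesis on the iterates.
2. **An estimator that does not depend on conditioning.** Proposition 1 gives explicit bounded weights for derivatives along contracting polynomial fields. No rank or bracket condition is assumed.
3. **An explicit bound for positive definite matrices.** Corollary 2 gives running time polynomial in $d$, $T$ and the diameter, with an absolute exponent.

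Appendix B compares the result with earlier work and credits the ideas on which it builds.

## 2 Problem Setup

Let $\mathcal M$ be a smooth complete $d$-dimensional Riemannian manifold, and let $\mathcal K\subset\mathcal M$ be nonempty, compact and geodesically convex. Write $\varphi_y(x)=\frac12d_{\mathcal M}(x,y)^2$.

In round $t$ the adversary chooses $f_t:\mathcal K\to\mathbb R$. It may use the entire past, including the learner's internal state, but not the randomness of round $t$. The learner plays $y_t\in\mathcal K$ and observes one number $o_t$. We write $\mathbb E_t$ for expectation given the past and $f_t$. We bound the realized regret

$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(y_t)-\min_{y\in\mathcal K}\sum_{t=1}^Tf_t(y).$$

**Assumption 1 (Geometry).** There is an open set $\mathcal U\supset\mathcal K$ in which any two points are joined by a unique minimizing geodesic of $\mathcal M$. This geodesic stays in $\mathcal U$, and $\mathrm{Log}$ is smooth on $\mathcal U\times\mathcal U$. The Hessians $\nabla^2\varphi_y(x)$ are uniformly positive definite for $x,y\in\mathcal U$.

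On a Hadamard manifold this holds with $\mathcal U=\mathcal M$. Under Assumption 1, each $x\in\mathcal U$ has a unique nearest point $\Pi x\in\mathcal K$.

**Assumption 2 (Losses).** Each $f_t$ is geodesically convex and $1$-Lipschitz, with $|f_t|\le1$. The observation satisfies $|o_t|\le1$. Its mean, given the past, $f_t$ and the learner's current randomness, is $f_t(y_t)$.

Other bounds and Lipschitz constants reduce to this case by scaling.

We count operations on real numbers, including elementary functions and uniform random draws. The manifold is accessed through *geometric calls*, which evaluate $\mathrm{Exp}$ in an orthonormal frame, $\Pi$, or $d_{\mathcal M}$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm.

## 3 Polynomial Comparator Geometry

For $c\in\mathcal K$, identify $T_c\mathcal M$ with $\mathbb R^d$ by an orthonormal frame. In normal coordinates at $c$, the field pointing to $y\in\mathcal K$ is

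$$\xi_{c,y}(x)=(d\,\mathrm{Exp}_c)_x^{-1}\,\mathrm{Log}_{\mathrm{Exp}_c x}\,y.$$

It satisfies $\xi_{c,y}(0)=\mathrm{Log}_c y$ and $D\xi_{c,y}(0)=-\nabla^2\varphi_y(c)$.

**Definition 1 (Geometric constant of order $k$).** Let $M=M_k\ge2$ be a number, known to the learner, with the following properties.

- For $x,y\in\mathcal U$, we have $\nabla^2\varphi_y(x)\succeq1/M$.
- For $c\in\mathcal K$, the map $\mathrm{Exp}_c$ embeds the ball $\{|x|\le1/M\}$ in $\mathcal U$, with differential of norm at most $M$.
- For $c,y\in\mathcal K$ and $|x|\le1/M$, we have $\nabla^2\varphi_y(\mathrm{Exp}_cx)\preceq M$ and $\|D^j\xi_{c,y}(x)\|\le M$ for $0\le j\le k$.

Such a number exists for every $k$, by smoothness and compactness. It satisfies $\operatorname{diam}\mathcal K\le M$.

**Parameters.** Fix $k\ge25$, $T\ge3$ and $\delta\in(0,1/2]$. For a sufficiently large absolute constant $C_0$, put

$$\alpha=1/M,\qquad q=(2d)^{C_0k^3}\big(M\log(T/\delta)\big)^{C_0},\qquad Q=\lceil q^{10}T^{2/k}\rceil .$$

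Finitely many quantities of size $(2d)^{O(k^3)}(M\log(T/\delta))^{O(1)}$ occur below, with implied constants independent of $C_0$. We choose $C_0$ so that all of them are at most $q^{1/4}$. We also have

$$(q/Q)^k\le Q^{-10}/T,\qquad e^{-q}\le\delta\,Q^{-10}/T. \tag{1}$$

The first inequality follows from $(q/Q)^k\le Q^{-k/2}Q^{-2k/5}$ and $k\ge25$. The second follows from $Q\le2q^{10}T$.

**Polynomial fields.** Identify polynomial maps $z:\mathbb R^d\to\mathbb R^d$ of degree less than $k$ with their coefficient vectors in $\mathbb R^N$, where $N\le(2d)^k$. Write $zF=\langle\nabla F,z\rangle$ for the derivative of a function $F$ along $z$. Define

$$\mathcal Z=\{z:\ \text{all coefficients lie in }[-M,M],\ \ \langle v,Dz(0)v\rangle\le-\alpha|v|^2\ \text{ for all }v\}.$$

This convex body contains the ball of radius $1/2$ around the field $x\mapsto-x$.

Let $\Omega=\{|x|\le1/Q\}$. For the current center $c$, let $z^y$ be the Taylor polynomial of $\xi_{c,y}$ at $0$ of degree $k-1$. Then

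$$z^y\in\mathcal Z,\qquad z^y(0)=\mathrm{Log}_c y,\qquad \sup_\Omega|z^y-\xi_{c,y}|\le MQ^{-k}. \tag{2}$$

Call $z\in\mathcal Z$ *admissible* if $|z(0)|\le\alpha/(4Q)$.

**Lemma 1 (Contraction).** The forward flow of an admissible field preserves $\Omega$ and $\frac12\Omega$. In time $s$ it contracts distances in $\Omega$ by a factor $e^{-\alpha s/2}$.

*Proof.* On $\Omega$ we have $\|Dz(x)-Dz(0)\|\le kNM/Q\le\alpha/2$. Hence $\langle v,Dz(x)v\rangle\le-\alpha|v|^2/2$, which gives the contraction. It also gives $\langle x,z(x)\rangle\le|x||z(0)|-\alpha|x|^2/2\le0$ when $1/(2Q)\le|x|\le1/Q$. □

Exploration can leave $\mathcal K$, so we extend the losses. Put

$$\rho(s)=\sqrt{Q^{12}s^2+T^{-2}},\qquad \psi(x)=\rho\big(d_{\mathcal M}(x,\Pi x)\big).$$

**Lemma 2 (Nearly observable extension).** Let $f$ be geodesically convex and $1$-Lipschitz on $\mathcal K$. Then

$$F(x)=\min_{w\in\mathcal K}\{f(w)+\rho(d_{\mathcal M}(x,w))\}$$

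is $C^1$ and $Q^6$-Lipschitz on $\mathcal U$. For all $x\in\mathcal U$ and $y\in\mathcal K$,

$$0\le f(\Pi x)+\psi(x)-F(x)\le Q^{-11}\psi(x), \tag{3}$$

$$F(x)+\langle\nabla F(x),\mathrm{Log}_x y\rangle\le f(y)+(1-\tfrac34\alpha)\psi(x)+1/T. \tag{4}$$

## 4 Algorithm and One-Point Regret

Let $m=2N$. The exploration distribution comes from the following proposition, in which $\mathbb E^a$ denotes expectation given $\mathsf a=a$.

**Proposition 1 (Exploration by switching flows).** Let $z_1,\dots,z_m$ be admissible. There is a random tuple $(\mathsf a,X,\tilde X,S)\in[m]\times\Omega\times\Omega\times\mathbb R^m$ such that $\mathsf a$ is uniform, $|X-\tilde X|\le Q^{-7}/T$, and $|S_b|\le q^4Q$ for all $b$. For every $C^1$ function $F$ with $|F|,|\nabla F|\le Q^7$ on $\Omega$,

$$\big|\mathbb E[z_{\mathsf a}F(X)]\big|\le1/T, \tag{5}$$

$$\big|\mathbb E^a[F(X)S_b]-\mathbb E^a[z_bF(X)]\big|\le1/T\qquad(a,b\in[m]). \tag{6}$$

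The triple $(\mathsf a,\tilde X,S)$ can be sampled in $Q^{O(1)}$ operations.

From a sample, form the $m\times m$ weight matrices

$$W_{ab}=m\mathbf 1\{\mathsf a=a\}(1+S_b)-1,\qquad W'_{ab}=m\mathbf 1\{\mathsf a=a\}(\tfrac\alpha2+S_b)-\tfrac\alpha2 .$$

Both have norm at most $q^5Q$.

The learner maintains a convex function $\Phi$ on $\mathcal Z$. Let $\mu$ and $\Sigma$ be the mean and covariance of the density proportional to $e^{-\Phi}$ on $\mathcal Z$. A subroutine $\mathrm{Fit}(\Phi)$, described in Appendix A.4, returns $\hat z\in\mathcal Z$, a vector $\hat\mu$ and a matrix $B$ satisfying

$$\Phi(\hat z)\le\min\Phi+Q^{-5},\qquad \|\hat\mu-\mu\|_{\Sigma^{-1}}\le Q^{-4},\qquad 2^{-10}\Sigma\preceq BB^\top\preceq2^{-8}\Sigma. \tag{7}$$

Relabel $[m]$ as $\{\pm1,\dots,\pm N\}$. Define the test fields, the interpolation weights, and the convex model of a matrix $Y$ by

$$z_{\pm i}=\hat\mu\pm Be_i,\qquad \lambda_{\pm i}(z)=\frac1m\pm\frac{(B^{-1}(z-\hat\mu))_i}2,\qquad L_Y(z)=\max_a\sum_bY_{ab}\lambda_b(z).$$

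These satisfy $\sum_b\lambda_b(z)=1$ and $\sum_b\lambda_b(z)z_b=z$. Finally, set

$$\mathcal E=Q^8\sqrt T,\qquad \theta=Q^{16}\sqrt T,\qquad \tau=Q^{20}\sqrt T,\qquad \eta=Q^{-11}.$$

**Algorithm 1 (Learning comparator fields).** Start at any $c\in\mathcal K$ and stop after $T$ rounds.

1. *Start a phase.* Set $\Phi(z)=Q^3|z(0)|^2$ and $\beta=1$.
2. *Test the phase.* Call $\mathrm{Fit}(\Phi)$ and put $v=\hat z(0)$. If $\Phi(\hat z)+\beta Q^3|v|^2\ge3$, put $G=2\beta Q^3v$, replace $c$ by $\Pi\,\mathrm{Exp}_c(Q^{-9}G)$, and go to step 1.
3. *Play a block.* Form the test fields and set $(Y,p)=0\in\mathbb R^{m\times m}\times\mathbb R$. While $|(Y,p)|<\theta$, play one round as follows.
   - Draw two independent samples from Proposition 1, marked $+$ and $-$. Put $x^\pm=\mathrm{Exp}_c\tilde X^\pm$ and $\pi=\langle Y,W^+-W^-\rangle/(Q^2\theta)$.
   - Draw a sign $\sigma$ with probability $(1-\sigma\pi)/2$. Play $y_t=\Pi x^\sigma$ and observe $o_t$.
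   - Add to $(Y,p)$ the increment
   $$(\hat Y_t,\hat p_t)=\Big(\frac{\sigma o_t}{1-\sigma\pi}(W^+-W^-)+\psi(x^+)W'^{+},\ \ \psi(x^+)\Big).$$
4. *Update.* Replace $\Phi$ by $\Phi-\eta(\Phi-\Phi(\hat z))+L_Y/\tau+Q^{-6}/4$, and $\beta$ by $(1-\eta)\beta$. Go to step 2.

Only one of the two sampled points is queried. The probabilities are valid because $|\pi|\le2q^5/Q\le1/2$.

As a safeguard, the learner plays $c$ in all remaining rounds if $\mathrm{Fit}$ exceeds its time bound, $B$ is singular, a test field is inadmissible, or a phase would need more than $Q^7$ blocks.

For a block or a phase, write $R(y)$ for the sum of $f_t(y_t)-f_t(y)$ over its rounds.

**Proposition 2 (Block certificate).** With probability at least $1-\delta/2$, the following holds for every block, including one cut short by the horizon. If $(Y,p)$ is its final state, there is a matrix $Y^*$ with

$$|Y-Y^*|\le\mathcal E,\qquad \frac1m\sum_aL_{Y^*}(z_a)\ge-1,\qquad \max_{\mathcal Z}L_{Y^*}\le Q^8T, \tag{8}$$

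$$R(y)\le-\frac{|(Y,p)|^2}{2Q^2\theta}-L_{Y^*}(z^y)+\mathcal E\qquad\text{for all }y\in\mathcal K. \tag{9}$$

**Proposition 3 (Phase certificate).** With probability at least $1-\delta$, the safeguard is never used, and the following hold for all $y\in\mathcal K$. Every finished phase satisfies $R(y)\le\tau(\langle G,\mathrm{Log}_c y\rangle-1)$, where $c$ is its center. An unfinished last phase satisfies $R(y)\le Q^4\tau$.

**Theorem 1 (One-point regret).** There is an absolute constant $C$ with the following property. Under Assumptions 1 and 2, for every $k\ge25$, Algorithm 1 satisfies

$$\mathrm{Reg}_T\le(2d)^{Ck^3}\big(M_k\log(T/\delta)\big)^C\;T^{1/2+60/k}$$

with probability at least $1-\delta$. Every round uses $O(1)$ geometric calls and at most $(2d)^{Ck^3}(M_k\log(T/\delta))^C\,T^{C/k}$ other operations.

**Corollary 1 (Optimal exponent).** For each fixed $\gamma>0$ there is $k=O(1+1/\gamma)$ for which the expected regret is at most $\mathrm{poly}(d,M_k)\,T^{1/2+\gamma}$ and each round costs at most $\mathrm{poly}(d,M_k)\,T^\gamma$. For fixed $(\mathcal M,\mathcal K)$, a suitable choice $k=k(T)$ gives expected regret $T^{1/2+o(1)}$ in total time $T^{1+o(1)}$. If $\mathcal K$ has more than one point, every algorithm has worst-case expected regret $\Omega(\sqrt T)$.

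**Corollary 2 (Positive definite matrices).** Let $\mathcal M$ be the positive definite matrices with the affine-invariant metric, and let $D=\operatorname{diam}\mathcal K$. For a suitable $k$ and an absolute constant $C$, with probability at least $1-\delta$,

$$\mathrm{Reg}_T\le\big(2d(1+D)\log(T/\delta)\big)^C\exp\!\big(C(\log T)^{3/4}(\log2d)^{1/4}\big)\sqrt T .$$

The running time is polynomial in $d$, $1+D$, $T$ and $\log(1/\delta)$, with an absolute exponent.

*Proof sketch for Theorem 1.* By stationarity, the model of a block is almost nonnegative on average over the test fields. By convexity, the same is true on average under $e^{-\Phi}$. A block ends only when its signal is well above the noise, and by then the biased sign has earned the negative term in (9). Each block therefore lowers $\log\int e^{-\Phi}$ by a fixed amount.

After at most $Q^7$ blocks, the regret of the phase is bounded by a linear function of $\mathrm{Log}_c y$ minus a margin. The margin pays for the second-order term of one gradient step on $c$, so the phases telescope. Appendix A gives the full proof. □

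## 5 Limitations and Conclusion

The exponent $1/2$ is attainable on curved domains in polynomial time, with no assumption on the learner's trajectory. The result has three limits.

- The overhead over $\sqrt T$ is subpolynomial, but we do not prove that it is polylogarithmic.
- The constants are far too large for practical use, and they involve higher derivatives of the metric.
- We use metric projections and strong convexity of squared distance. The latter is automatic on Hadamard manifolds, which include all the examples verified by Anonymous (2027). In positive curvature it restricts the diameter more than that paper's hypotheses do.

## References

A. Agazzi, J. C. Mattingly, and O. Melikechi. Random splitting of fluid models: unique ergodicity and convergence. *Communications in Mathematical Physics*, 2023.

Anonymous. Riemannian bandit convex optimization with self-concordant geometry. Submission to ICLR 2027.

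A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

Y. Bakhtin and T. Hurth. Invariant densities for dynamical systems with random switching. arXiv:1203.5744, 2012.

Y. Bakhtin, T. Hurth, S. D. Lawley, and J. C. Mattingly. Smooth invariant densities for random switching on the torus. arXiv:1708.01390, 2017.

R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8, 2007.

S. Bubeck, R. Eldan, and Y. T. Lee. Kernel-based methods for bandit convex optimization. *Journal of the ACM*, 68(4), 2021.

K.-T. Chen. Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Annals of Mathematics*, 65, 1957.

H. Fokkema, D. van der Hoeven, T. Lattimore, and J. J. Mayo. Online Newton method for bandit convex optimisation. arXiv:2406.06506, 2024.

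G. J. Gordon, A. Greenwald, and C. Marks. No-regret learning in convex games. In *ICML*, 2008.

E. Hazan and Y. Li. An optimal algorithm for bandit convex optimization. arXiv:1603.04350, 2016.

H. Hu and D. Simchi-Levi. A polynomial linearly-convergent ellipsoid search algorithm for Riemannian optimization on locally symmetric manifolds. arXiv:2612.25727, 2026.

Z. Hu, G. Wang, and J. Abernethy. Riemannian projection-free online learning. In *NeurIPS*, 2023.

L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *FOCS*, 2006.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3), 2007.

A. Saha and A. Tewari. Improved regret guarantees for online smooth convex optimization with bandit feedback. In *AISTATS*, 2011.

X. Wang, Z. Tu, Y. Hong, Y. Wu, and G. Shi. Online optimization over Riemannian manifolds. *Journal of Machine Learning Research*, 24(84), 2023.

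B. H. Zhang, I. Anagnostides, G. Farina, and T. Sandholm. Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. arXiv:2402.09670, 2024.

H. Zhang and S. Sra. First-order methods for geodesically convex optimization. In *COLT*, 2016.

## A Proofs

### A.1 Verifying Assumptions

On a Hadamard manifold, $\mathrm{Log}$ is globally smooth and $\nabla^2\varphi_y\succeq1$.

Suppose instead that the sectional curvature is at most $\kappa>0$. Take for $\mathcal U$ an open ball of radius $r<\min\{\operatorname{inj}(\mathcal M)/2,\ \pi/(4\sqrt\kappa)\}$. This ball is strongly convex, and Hessian comparison gives $\nabla^2\varphi_y\succeq2r\sqrt\kappa\cot(2r\sqrt\kappa)>0$. Assumption 1 therefore holds for compact convex subsets of $\mathcal U$.

**Proposition 4 (Constants for positive definite matrices).** For $\ell\times\ell$ positive definite matrices and $\operatorname{diam}\mathcal K\le D$, one may take $M_k=(Ck)^k\sqrt\ell\,(1+D)$ with an absolute constant $C$.

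*Proof.* The manifold is Hadamard (Bhatia, 2007), and its sectional curvature is at least $-1$. Comparison gives all the bounds in Definition 1 except those on $D^j\xi_{c,y}$.

For these, congruence invariance lets us take $c=I$. The spectrum of $y$ then lies in $[e^{-D},e^D]$. With $X=e^x$,

$$\xi_{I,y}(x)=(D\exp_x)^{-1}\int_0^\infty\Big(\frac X{1+s}-X(y+sX)^{-1}X\Big)ds,$$

because the integral equals $X\log(X^{-1}y)=\mathrm{Log}_X y$.

Now let $x$ be complex symmetric with $|x|\le1/3$. Then $\|X-I\|_{\rm op}\le1/2$ and $\|D\exp_x-\mathrm{Id}\|\le1/2$. The Hermitian part of $y+sX$ is at least $e^{-D}+s/2$. Hence the integral over $s\le e^D$ has operator norm $O(1+D)$. The integrand also equals $X(y+sX)^{-1}(y-X)/(1+s)$, so the remaining integral is $O(1)$.

Thus $\xi_{I,y}$ is holomorphic on this ball, with Frobenius norm $O(\sqrt\ell(1+D))$. Cauchy's estimate bounds $\|D^j\xi_{I,y}\|$ on $\{|x|\le1/6\}$ by $(6j)^j$ times this quantity. □

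### A.2 Local Geometric Lemmas

Let $x\in\mathcal U$ and $y\in\mathcal K$. Optimality of $\Pi x$ gives $\langle\mathrm{Log}_{\Pi x}x,\mathrm{Log}_{\Pi x}y\rangle\le0$. Strong convexity of $\varphi_x$ and convexity of $\varphi_y$ then give

$$d_{\mathcal M}(x,y)^2\ge d_{\mathcal M}(x,\Pi x)^2+\alpha\,d_{\mathcal M}(\Pi x,y)^2,\qquad \varphi_y(\Pi x)\le\varphi_y(x). \tag{10}$$

**Proof of Lemma 2.**

*Step 1: differentiability.* Away from $x$, the vector $\nabla\varphi_x$ is an eigenvector of the positive definite operator $\nabla^2\varphi_x$, with eigenvalue $1$. Also $|\nabla\varphi_x|^2=2\varphi_x$. So along any nonconstant geodesic, $2\varphi_x\varphi_x''\ge(\varphi_x')^2$.

It follows that $\rho=(2Q^{12}\varphi_x+T^{-2})^{1/2}$ satisfies $\rho''\ge Q^{12}T^{-2}\varphi_x''/\rho^3>0$. The minimizer $w$ in the definition of $F(x)$ is therefore unique. Put $\rho_w=\rho(d_{\mathcal M}(x,w))$. By Danskin's theorem, $F$ is $C^1$ and

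$$\nabla F(x)=-(Q^{12}/\rho_w)\,\mathrm{Log}_x w.$$

This vector has norm at most $Q^6$.

*Step 2: values.* Let $s=d_{\mathcal M}(w,\Pi x)$. Comparing the objective at $w$ and at $\Pi x$ gives $\rho_w\le\psi+s$. By (10), $\rho_w^2\ge\psi^2+\alpha Q^{12}s^2$. Hence

$$s\le\frac{2\psi}{\alpha Q^{12}-1}\le Q^{-11}\psi.$$

Since $f(\Pi x)-s+\psi\le F(x)\le f(\Pi x)+\psi$, this proves (3).

*Step 3: support.* Optimality of $w$ and convexity of $f$ give

$$f(y)-f(w)\ge(Q^{12}/\rho_w)\langle\mathrm{Log}_w x,\mathrm{Log}_w y\rangle .$$

Strong convexity of $\varphi_y$ along the geodesic from $w$ to $x$ gives

$$\langle\mathrm{Log}_x w,\mathrm{Log}_x y\rangle+\langle\mathrm{Log}_w x,\mathrm{Log}_w y\rangle\ge\alpha\,d_{\mathcal M}(x,w)^2 .$$

Moreover, $Q^{12}d_{\mathcal M}(x,w)^2/\rho_w\ge\rho_w-1/T$. Combining these three inequalities with $F(x)=f(w)+\rho_w$ gives

$$F(x)+\langle\nabla F(x),\mathrm{Log}_x y\rangle\le f(y)+(1-\alpha)\rho_w+1/T.$$

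Now (4) follows from $\rho_w\le(1+Q^{-11})\psi$. □

### A.3 Proof of the Exploration Proposition

Let $\mathbb V$ be the real vector space whose basis is the set of words over $[m]$ of length between $1$ and $k+1$. The *depth* $|I|$ of a word $I$ is its length minus one. The operator $A_a$ prepends the letter $a$, and sends words of depth $k$ to zero.

For any word $w=(w_1,\dots,w_n)$ and any $t\in\mathbb R^n$, define

$$\omega_j(t)=e^{t_1A_{w_1}}\cdots e^{t_{j-1}A_{w_{j-1}}}\,(w_j)\in\mathbb V.$$

**Lemma 3 (A universal switching order).** There are a number $\iota\in[1/q,1/2]$ and a word $w$ of length $n\le(3m)^{k+1}$, containing all letters equally often, with the following property. Let $P$ be any product of operators $e^{sA_a}$ whose durations $s\ge0$ sum to at most $2n$. Then there are smooth functions $\chi_{bj}$ on $[1-\iota,1+\iota]^n$ such that, for every letter $b$,

$$\sum_j\chi_{bj}(t)\,P\omega_j(t)=(b),\qquad \sum_j|\chi_{bj}|\le q,\qquad \sum_j|\partial_j\chi_{bj}|\le q .$$

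Given $P$ and $t$, these functions and their first derivatives can be computed in $q^{O(1)}$ operations.

*Proof.*

*Step 1: producing one basis word.* For each basis word $I$ we construct a word $v_I$ and a linear combination $x_I$ of its vectors $\omega_j(\mathbf 1)$. The coefficients will have $\ell^1$ norm at most $4^{|I|}$, and $x_I-I$ will contain only words deeper than $I$.

For $I=(b)$, take $v_I=x_I=(b)$. For the word $aI$, take the concatenation

$$v_{aI}=v_I\,v_I\,a\,v_I.$$

Let $U$ be the ordered product of the operators $e^{A_b}$ along $v_I$. The three copies of $v_I$ supply the combinations $x_I$, $Ux_I$ and $U^2e^{A_a}x_I$. Set

$$x_{aI}=(1-2U+U^2e^{A_a})x_I=(1-U)^2x_I+U^2(e^{A_a}-1)x_I.$$

The operator $1-U$ raises depth. Hence $x_{aI}$ equals $aI$ plus deeper words, as required.

The word $v_I$ has length $(3^{|I|+1}-1)/2$. Let $w$ be the concatenation of all the $v_I$. There are at most $2m^{k+1}$ of them, so $n\le(3m)^{k+1}=(2d)^{O(k^2)}$. The construction commutes with permutations of the letters, so all letters occur equally often.

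*Step 2: inversion.* Let $\kappa_{Ij}$ be the coefficients of $x_I$, placed at the positions that $v_I$ occupies in $w$. Define a linear map on $\mathbb V$ by

$$E(t)I=\sum_j\kappa_{Ij}P\omega_j(t).$$

Put $c_k=4^k3^{k(k+1)}$, $\vartheta=1/(100nc_k)$ and $\Gamma=(4/\vartheta)^k=(2d)^{O(k^3)}$. Give $\mathbb V$ the weighted $\ell^1$ norm with $\|I\|=\vartheta^{|I|}$. Then $\|A_a\|\le\vartheta$.

The part of $x_I$ of any one depth has unweighted $\ell^1$ norm at most $c_k$. Therefore $\|x_I-I\|\le2c_k\vartheta\|I\|$. Also $E(\mathbf 1)I=P'x_I$, where $P'$ is a product of exponentials of total duration at most $4n$, so that $\|P'-1\|\le e^{4n\vartheta}-1$. Together these give $\|E(\mathbf 1)-1\|\le1/4$.

On $[1/2,3/2]^n$ we have $\|\partial_iE(t)\|\le4^k\vartheta^{-k}\vartheta e^{4n\vartheta}\le\Gamma$. Take $\iota=1/(4n\Gamma)$. On $[1-\iota,1+\iota]^n$ it follows that $\|E^{-1}\|\le2$ and $\|\partial_iE^{-1}\|\le4\Gamma$. Define

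$$\chi_{bj}(t)=\sum_I\big[E(t)^{-1}(b)\big]_I\,\kappa_{Ij}.$$

The required identity holds by construction. The two sums are at most $2\Gamma$ and $4n\Gamma^2$. The computation uses $q^{O(1)}$ products and inversions of matrices of size at most $q$. □

**Proof of Proposition 1.**

*Step 1: the sample.* Let $\varpi$ be the density on $[1-\iota,1+\iota]$ proportional to $\exp(-q|t-1|/\iota)$. It has mean $1$ and satisfies $|\varpi'/\varpi|\le q^2$ almost everywhere. Its value at each endpoint is at most $q^2e^{-q}$.

A *step* with letter $a$ follows the field $z_a/Q$ for an independent duration with density $\varpi$. A *cycle* consists of the steps $w_n,w_{n-1},\dots,w_1$, in that order.

Start at $0$ and perform $Q^2$ cycles. Draw $i$ uniformly from $[n]$ and perform the further steps $w_n,\dots,w_{i+1}$. Finally, follow $z_{w_i}/Q$ for an independent duration with density $s\mapsto\Pr_{t\sim\varpi}(t>s)$ on $[0,\infty)$. Let $X$ be the endpoint and put $\mathsf a=w_i$. Then $\mathsf a$ is uniform. By Lemma 1, the path stays in $\frac12\Omega$.

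The last duration can be sampled exactly. Draw $t\sim\varpi$, keep it with probability $t/2$, and otherwise replace it by $2-t$. The result has density $t\varpi(t)$. Multiply it by a uniform number in $[0,1]$.

*Step 2: stationarity.* Let $x^{(j)}$ be the position after $j$ cycles. Apply the fundamental theorem of calculus to each step of cycle $Q^2+1$. By the choice of the last duration,

$$\mathbb E[z_{\mathsf a}F(X)]=\frac Qn\big(\mathbb EF(x^{(Q^2+1)})-\mathbb EF(x^{(Q^2)})\big).$$

Couple the two positions by using the same durations in their last $Q^2$ cycles. By Lemma 1, their distance is at most $Q^{-1}e^{-\alpha Q/4}\le Q^{-1}e^{-q}$. Together with (1), this proves (5).

*Step 3: derivatives in the durations.* Let $t_j$ be the duration of step $w_j$ in the last complete cycle. Condition on all the other randomness, which fixes $\mathsf a$.

Let $x(u)$ be the path and $a(u)$ the active letter. Let $J(u)$ be the differential of the flow from time $u$ to the end. Lemma 1 gives $\|J(u)\|\le1$. If step $j$ ends at time $u_j$, then

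$$Q\,\partial_{t_j}X=J(u_j)\,z_{w_j}(x(u_j)).$$

For a polynomial field $V$, put $\mathcal A_aV=(Dz_a\,V-DV\,z_a)/Q$. Differentiating $J(u)V(x(u))$ in $u$ gives

$$J(u)V(x(u))=V(X)+\int_u^{\rm end}J(u')\,(\mathcal A_{a(u')}V)(x(u'))\,du'. \tag{11}$$

Define a linear map $\mathrm{ev}:\mathbb V\to\mathbb R^d$ by

$$\mathrm{ev}(b_1,\dots,b_l,b)=(\mathcal A_{b_1}\cdots\mathcal A_{b_l}z_b)(X).$$

Let $P$ be the product of the operators $e^{sA_a}$ for the steps after the last complete cycle, with later steps on the left. Apply (11) $k+1$ times. The iterated integrals of order at most $k$ are the terms of a time-ordered product of exponentials. Hence

$$Q\,\partial_{t_j}X=\mathrm{ev}(P\omega_j(t))+r_j,$$

where $r_j$ is an iterated integral of order $k+1$ over a time interval of length at most $4n$.

To bound $r_j$, let $\|V\|_1$ be the sum of the absolute values of the coefficients of $V$. It bounds $|V|$ on $\Omega$, and $\|DV\,V'\|_1\le\deg(V)\|V\|_1\|V'\|_1$. By induction,

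$$\|\mathcal A_{b_1}\cdots\mathcal A_{b_l}z_b\|_1\le(l+1)!\,(k/Q)^l(NM)^{l+1}.$$

Therefore $|r_j|\le(k+2)NM(4nkNM/Q)^{k+1}\le(q/Q)^k$. Lemma 3 and (1) now give

$$\Big|Q\sum_j\chi_{bj}\,\partial_{t_j}[F(X)]-z_bF(X)\Big|\le qQ^7(q/Q)^k\le\frac1{2T}. \tag{12}$$

*Step 4: integration by parts.* Define

$$S_b=-Q\sum_j\Big(\partial_j\chi_{bj}(t)+\chi_{bj}(t)\frac{\varpi'(t_j)}{\varpi(t_j)}\Big).$$

Then $|S_b|\le Q(q+q^3)\le q^4Q$. Integrate the $j$th term of (12) by parts in $t_j$. The interior terms sum to the conditional mean of $F(X)S_b$. The boundary terms total at most $2nq^3Q^8e^{-q}\le1/(2T)$. This proves (6).

*Step 5: computation.* Obtain $\tilde X$ by replacing each flow with its Taylor polynomial of degree $k$ in time. Power-series arithmetic computes this polynomial in $\mathrm{poly}(N,k)$ operations.

The product inequality in Step 3 bounds the error of one step by $(2kNM/Q)^{k+1}\le(q/Q)^k$. There are at most $Q^3$ steps, and the exact flows are nonexpansive on $\Omega$. By induction, the computed points stay in $\Omega$ and the errors add. So (1) gives $|X-\tilde X|\le Q^{-7}/T$. The weights $S_b$ depend only on $i$ and the durations, and Lemma 3 computes them. □

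### A.4 Log-Concave Lemmas

Let $\Phi$ be continuous and convex on $\mathcal Z$. Let $\nu\propto e^{-\Phi}$ have mean $\mu$ and covariance $\Sigma$, and put $H=N+\Phi-\min\Phi$. The next lemma collects standard facts, with the constants we need.

**Lemma 4 (Log-concave estimates).**

(a) $\mathbb E_\nu\Phi\le\min\Phi+N$ and $\mathbb E_\nu e^{H/(2N)}\le4$.

(b) $\|z-\mu\|_{\Sigma^{-1}}\le8H(z)$ for every $z\in\mathcal Z$.

(c) If $\|z-\mu\|_{\Sigma^{-1}}\le1/8$, then $z\in\mathcal Z$, and $h(z)\le\mathbb E_\nu h+h(\mu)$ for every nonnegative convex function $h$ on $\mathcal Z$.

*Proof.* (a) Contract $\mathcal Z$ toward a minimizer of $\Phi$ by the factor $1-s$. Convexity and a change of variables give $\mathbb E_\nu e^{s(\Phi-\min\Phi)}\le(1-s)^{-N}$. Differentiate at $s=0$ for the first claim, and take $s=1/(2N)$ for the second.

For (b) and (c), change coordinates so that $\mu=0$ and $\Sigma=I$.

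(b) Let $z\ne0$, $u=z/|z|$ and $s=1/(2H(z))$. By Chebyshev's inequality, the set $\{x\in\mathcal Z:\langle u,x\rangle\ge-2\}$ has mass at least $3/4$. The map $x\mapsto(1-s)x+sz$ raises $\Phi$ by at most $s(H(z)-N)$. So the image of this set has mass at least

$$\tfrac34(1-s)^Ne^{-s(H(z)-N)}\ge\tfrac3{4e}>\tfrac14 .$$

On the image, $\langle u,x\rangle\ge s|z|-2$. Chebyshev's inequality then forces $s|z|<4$.

(c) One-dimensional marginals of $\nu$ are isotropic and log-concave, so their densities are at most $1$ (Lovász and Vempala, 2007, Lemma 5.5). Thus $\mathbb E_\nu\langle u,x\rangle_+=\frac12\mathbb E_\nu|\langle u,x\rangle|\ge1/8$ for unit vectors $u$.

The left side is the support function of the compact convex set $\{\mathbb E_\nu[g(x)x]:0\le g\le1\}$. Hence $z=\mathbb E_\nu[g(x)x+(1-g(x))\mu]$ for some such $g$. Convexity of $\mathcal Z$ and Jensen's inequality give the two claims. □

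Suppose (7) holds. Then part (c) applies to every test field, so $z_a\in\mathcal Z$. Also $|B^{-1}x|\le32\|x\|_{\Sigma^{-1}}$ and $|\lambda(z)|\le1+|B^{-1}(z-\hat\mu)|$. Lemma 4 therefore gives

$$\Phi(z_a)\le\min\Phi+2N,\qquad |\lambda(z_a)|\le2,\qquad |\lambda(\mu)-\lambda(\hat\mu)|\le32Q^{-4}, \tag{13}$$

$$|L_Y(z)-L_{Y'}(z)|\le|Y-Y'|\,|\lambda(z)|\le300\,|Y-Y'|\,H(z)\qquad(z\in\mathcal Z). \tag{14}$$

**The subroutine Fit.** We use the following result of Lovász and Vempala (2006; 2007).

> Let a convex body in $\mathbb R^N$ be given by a membership oracle. Suppose it contains a known ball of radius $1/2$ and lies in a ball of radius $\Delta\ge2$. Let $\Phi$ be a convex function on it, given by an evaluation oracle, with $|\Phi|\le\Delta$. In $\mathrm{poly}(N,\log\Delta,\log(1/\varepsilon))$ operations and oracle calls, one can find an $\varepsilon$-minimizer with probability $1-\varepsilon$. In the same time one can sample from the density proportional to $e^{-\Phi}$ within total variation distance $\varepsilon$.

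Take $\Delta=Q^8T$ and $\varepsilon=e^{-q}$. The subroutine finds $\hat z$ and draws $Q^9$ independent samples. It returns their empirical mean as $\hat\mu$, and $1/24$ times a Cholesky factor of their empirical covariance as $B$.

By Lemma 4(a,b), $\nu(\|z-\mu\|_{\Sigma^{-1}}>16Ns)\le4e^{-s}$. Truncate at $s=q$ and apply Hoeffding's inequality to the first and second moments in isotropic coordinates. Both are estimated within $q^4Q^{-9/2}\le Q^{-4}$. Hence, whenever $|\Phi|\le\Delta$, the output satisfies (7) with probability at least $1-\delta/(6T)$.

### A.5 Proof of the One-Point Regret Theorem

**Proof of Proposition 2.** Let $F_t$ be the extension of $f_t$ from Lemma 2. Read $F_t$ and $\psi$ in the chart $\mathrm{Exp}_c$. On $\Omega$, both are bounded by $Q^7$ and are $Q^7$-Lipschitz, and $\psi\le2Q^5$.

For one sample from Proposition 1, put

$$g_t=f_t(\Pi\,\mathrm{Exp}_c\tilde X),\qquad \tilde\psi=\psi(\tilde X),\qquad u_t=g_t+\tfrac\alpha2\tilde\psi .$$

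With sums running over the rounds of the block, define

$$Y^*_{ab}=\sum_t\big(\mathbb E_t^a[u_t+z_bF_t(X)]-\mathbb E_tu_t\big).$$

*Step 1: the exact model.* Each row of $Y^*$ is an affine function of $z_b$. Therefore

$$L_{Y^*}(z)=\max_a\sum_t\big(\mathbb E_t^a[u_t+zF_t(X)]-\mathbb E_tu_t\big).$$

This is at most $Q^8T$ on $\mathcal Z$. By (5),

$$\frac1m\sum_aL_{Y^*}(z_a)\ge\frac1m\sum_aY^*_{aa}=\sum_t\mathbb E_t[z_{\mathsf a}F_t(X)]\ge-1.$$

Next, (3) and $|X-\tilde X|\le Q^{-7}/T$ give $u_t\le F_t(X)-(1-\frac34\alpha)\psi(X)+2/T$. Adding (4) and using (2) gives $u_t+z^yF_t(X)\le f_t(y)+4/T$. Hence, for all $y\in\mathcal K$,

$$L_{Y^*}(z^y)\le\sum_t\big(f_t(y)-\mathbb E_tu_t\big)+4. \tag{15}$$

*Step 2: concentration.* Each increment $(\hat Y_t,\hat p_t)$ has norm at most $Q^7$. In particular, $|(Y,p)|\le2\theta$ throughout the block. Let $(Y_{<t},p_{<t})$ be the state before round $t$, and put

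$$\zeta_t=f_t(y_t)+\frac{\langle Y_{<t},\hat Y_t\rangle+p_{<t}\hat p_t}{Q^2\theta}.$$

Then $|\zeta_t|\le Q^7$. Set all these variables to zero once the safeguard is used.

Apply the Azuma–Hoeffding inequality to each of the $m^2+2$ coordinates of $(\hat Y_t,\hat p_t,\zeta_t)$, on each interval of $[T]$. With probability at least $1-\delta/2$, every interval sum differs from the sum of its conditional means by at most $qQ^7\sqrt T\le\mathcal E/4$ in norm. We work on this event.

*Step 3: bias.* Given the two samples, $\sigma o_t/(1-\sigma\pi)$ has mean $(g_t^+-g_t^-)/2$. Consequently

$$\mathbb E_t\hat Y_t=\mathrm{Cov}_t(g_t,W)+\mathbb E_t[\tilde\psi W'].$$

The $(a,b)$ entry of this matrix is

$$\mathbb E_t^au_t-\mathbb E_tu_t+\mathbb E_t^a[(g_t+\tilde\psi)S_b]-\mathbb E_tg_t\;\mathbb E_t^aS_b .$$

By (3), $|g_t+\tilde\psi-F_t(X)|\le Q^{-11}\tilde\psi+1/T$. Also $\mathbb E_t^a\tilde\psi\le m\,\mathbb E_t\tilde\psi$. Apply (6) to $F_t$ and to the constant function $1$. The entry then differs from the $t$th summand of $Y^*_{ab}$ by at most

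$$(2+q^4Q)/T+mq^4Q^{-10}\,\mathbb E_t\tilde\psi .$$

Step 2 gives $\sum_t\mathbb E_t\tilde\psi\le p+\mathcal E/4\le3\theta$. The total bias thus has norm at most

$$m(2+q^4Q)+3m^2q^4Q^6\sqrt T\le\mathcal E/4.$$

Together with Steps 1 and 2, this proves (8).

*Step 4: the gain from the biased sign.* The law of $\sigma$ gives

$$\mathbb E_tf_t(y_t)=\mathbb E_tg_t-\frac{\langle Y_{<t},\mathrm{Cov}_t(g_t,W)\rangle}{Q^2\theta}.$$

The covariance term cancels in $\mathbb E_t\zeta_t$. Therefore

$$\mathbb E_t\zeta_t\le\mathbb E_tg_t+\frac{q^5Q+1}{Q^2}\,\mathbb E_t\tilde\psi\le\mathbb E_tu_t .$$

Expanding the square of the final state gives

$$\sum_t\zeta_t\ge\sum_tf_t(y_t)+\frac{|(Y,p)|^2-Q^{14}T}{2Q^2\theta}.$$

By Step 2, it follows that

$$\sum_tf_t(y_t)\le\sum_t\mathbb E_tu_t-\frac{|(Y,p)|^2}{2Q^2\theta}+\frac{\mathcal E}2.$$

Combining this with (15) proves (9). □

**Proof of Proposition 3.** There are at most $2T+1$ calls to $\mathrm{Fit}$. So with probability at least $1-\delta$, the conclusions of Proposition 2 hold and every call with $|\Phi|\le\Delta$ satisfies (7). We work on this event.

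Fix a phase. We prove the following by induction on the number $j\le Q^7$ of its completed blocks, where $R$ is the regret accumulated in those blocks:

$$R(y)/\tau\le Q^3|z^y(0)|^2-\Phi(z^y)\qquad\text{for all }y\in\mathcal K, \tag{16}$$

$$\max\Phi\le Q^3dM^2+j(T+1),\qquad \int_{\mathcal Z}e^{-\Phi}\le e^{-jQ^{-6}/8}\,\mathrm{vol}(\mathcal Z). \tag{17}$$

These hold at $j=0$. By the update rule, $\Phi(z)-\beta Q^3|z(0)|^2$ is always convex. For $j\le Q^7$ we have $1-Q^{-4}\le\beta\le1$.

*Step 1: the range of $\Phi$.* By (17), $\Phi\le\Delta$. Contract $\mathcal Z$ toward a minimizer by the factor $s=1/(2\Delta)$. On the image, $\Phi\le(1-s)\min\Phi+1/2$. Comparing the resulting lower bound on $\int e^{-\Phi}$ with (17) gives

$$(1-s)\min\Phi\ge jQ^{-6}/8-\tfrac12-N\log(2\Delta)\ge jQ^{-6}/8-q .$$

Thus $\min\Phi\ge-2q$, and the next call to $\mathrm{Fit}$ satisfies (7). If $j=Q^7$, then $\min\Phi\ge3$ and the phase ends.

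*Step 2: admissibility.* Let $z^*$ minimize $\Phi$. Then $\Phi(z)\ge\min\Phi+\beta Q^3|z(0)-z^*(0)|^2$. In particular, $|v-z^*(0)|\le2Q^{-4}$. Since $|z(0)|\le\sqrt d\,M$ on $\mathcal Z$, it follows that

$$\Phi(z)\ge\Phi(\hat z)+\beta Q^3|z(0)-v|^2-1\qquad(z\in\mathcal Z). \tag{18}$$

Suppose the phase continues. The test in the algorithm gives $\beta Q^3|v|^2<3+2q$. By (13) and (18), $\beta Q^3|z_a(0)-v|^2\le2N+1$. Hence $|z_a(0)|\le qQ^{-3/2}\le\alpha/(4Q)$. All test fields are therefore admissible, and the safeguard is not used.

*Step 3: the regret invariant.* Suppose the next block is completed. Write the updated function as

$$\Phi^+=\Phi-\Xi+Q^{-6}/4,\qquad \Xi=\eta(\Phi-\Phi(\hat z))-L_Y/\tau .$$

At completion, $|(Y,p)|\ge\theta$. Also $301\mathcal E/\tau\le\eta$ and $H\le N+1+\Phi-\Phi(\hat z)$. By (9) and (14), the regret of the block divided by $\tau$ is at most

$$-\tfrac12Q^{-6}-L_Y(z^y)/\tau+\eta H(z^y)\le\Xi(z^y)-\tfrac14Q^{-6}.$$

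This preserves (16). In the same way, (8) and (14) give

$$\Phi^+-\Phi\le L_{Y^*}/\tau+\eta(N+1)+Q^{-6}/4\le T+1.$$

This preserves the first part of (17).

*Step 4: the integral.* Let $\ell$ be an affine piece of $L_Y$ that is active at $\mu$. Apply Lemma 4(c) to $h=L_Y-\ell$, and average over the test fields. Using (13) and $|Y|\le2\theta$, we obtain

$$\frac1m\sum_aL_Y(z_a)\le\mathbb E_\nu L_Y+\ell(\hat\mu)-\ell(\mu)\le\mathbb E_\nu L_Y+64\,\theta Q^{-4}.$$

By (8), (13) and (14), the left side is at least $-1-2\mathcal E$. Lemma 4(a) now gives

$$\mathbb E_\nu\Xi\le\eta N+(1+2\mathcal E)/\tau+64Q^{-8}\le Q^{-7}.$$

By (14), $|\Xi|\le601Q^{-4}H\le H/(4N)$. We use $e^x\le1+x+x^2e^{|x|}$, the bound $H^2\le32N^2e^{H/(4N)}$, and Lemma 4(a). They give

$$\mathbb E_\nu e^\Xi\le1+Q^{-7}+128\cdot601^2N^2Q^{-8}\le1+2Q^{-7}.$$

Therefore

$$\frac{\int e^{-\Phi^+}}{\int e^{-\Phi}}=e^{-Q^{-6}/4}\,\mathbb E_\nu e^\Xi\le e^{-Q^{-6}/8}.$$

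This completes the induction.

*Step 5: the end of the phase.* If the phase finishes, (16) and (18) give

$$\frac{R(y)}\tau\le(1-\beta)Q^3M^2+\langle G,\mathrm{Log}_c y\rangle-\big(\Phi(\hat z)+\beta Q^3|v|^2\big)+1.$$

The first term is at most $1$, and the bracket is at least $3$. Hence $R(y)/\tau\le\langle G,\mathrm{Log}_c y\rangle-1$.

If the horizon interrupts a block, then (9) and (14) bound the regret of that block by $601Q^{-4}\tau H(z^y)\le\tau H(z^y)$. Adding (16) shows that the unfinished phase satisfies

$$R(y)/\tau\le Q^3M^2+N-\min\Phi\le Q^4.\qquad\square$$

**Proof of Theorem 1.** Work on the event of Proposition 3. Consider a finished phase with center $c$, and let $c^+$ be the next center. Since $|G|\le2Q^3\sqrt d\,M\le Q^4$, the step $Q^{-9}G$ has length at most $Q^{-5}\le1/M$. Definition 1 and (10) give

$$\varphi_y(c^+)\le\varphi_y(c)-Q^{-9}\langle G,\mathrm{Log}_c y\rangle+\tfrac12MQ^{-10}.$$

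As $M\le2Q$, this phase satisfies $R(y)\le\tau Q^9(\varphi_y(c)-\varphi_y(c^+))$. Summing over all phases gives, simultaneously for every $y\in\mathcal K$,

$$\sum_{t=1}^T\big(f_t(y_t)-f_t(y)\big)\le\tau\big(\tfrac12Q^9M^2+Q^4\big)\le Q^{30}\sqrt T.$$

Substituting $Q\le2q^{10}T^{2/k}$ proves the regret bound.

The function $\Phi$ is a quadratic plus a constant plus at most $Q^7$ maxima of $m$ affine functions. It can therefore be evaluated in $Q^{O(1)}$ operations. Membership in $\mathcal Z$ requires a box test and a semidefiniteness test. Between two queries, the algorithm draws two samples and makes at most two calls to $\mathrm{Fit}$. Each round thus costs $Q^{O(1)}$ operations and $O(1)$ geometric calls. □

### A.6 Rate Calculation

**Proof of Corollary 1.** Take $\delta=1/T$. Since $\mathrm{Reg}_T\le2T$, the failure event adds at most $2$ to the expectation. For the first claim, take $k=\lceil C'(1+1/\gamma)\rceil$ with a large absolute constant $C'$, and absorb the logarithms in $T^{\gamma/2}$.

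For the second claim, choose $k=k(T)$ to minimize $Q$. For each fixed $k$, we have $\log Q/\log T\to2/k$. The minimal $Q$ is therefore $T^{o(1)}$.

For the lower bound, fix distinct points $x_+,x_-\in\mathcal K$. Let

$$f_t=\frac{d_{\mathcal M}(\cdot,x_{\epsilon_t})}{\max\{1,\operatorname{diam}\mathcal K\}},$$

with independent fair signs $\epsilon_t$. Put $a=d_{\mathcal M}(x_+,x_-)/\max\{1,\operatorname{diam}\mathcal K\}$. By the triangle inequality, every learner has expected loss at least $aT/2$. The better of $x_+$ and $x_-$ has loss $a(T-|\sum_t\epsilon_t|)/2$. The expected difference is $\Omega(a\sqrt T)$. □

**Proof of Corollary 2.** Use Proposition 4 and take $k=25+\lceil(\log T/\log2d)^{1/4}\rceil$. The factor $(Ck)^k$ in $M_k$ is absorbed by $(2d)^{O(k^3)}$. Both $k^3\log2d$ and $(\log T)/k$ are

$$O\big(\log2d+(\log T)^{3/4}(\log2d)^{1/4}\big).$$

This gives the regret bound. The same expression is $O(\log(2dT))$, which gives the running time. □

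## B Related Work and Positioning

The closest work is Anonymous (2027), which carries the barrier method of Saha and Tewari (2011) to manifolds. We use its adversary model and improve its one-point theorem. We do not address its two-point extension. Wang et al. (2023) and Hu et al. (2023) give earlier one-point algorithms on manifolds. Hu and Simchi-Levi (2026) give an efficient cutting-plane method on locally symmetric spaces, for a fixed objective with exact subgradients.

| Work | Domain | Losses | One-point regret |
|---|---|---|---|
| Bakhtiari et al. (2026) | Euclidean | Bounded | $\widetilde O(d^{3/2}\sqrt T)$ |
| Wang et al. (2023) | Homogeneous Hadamard | Lipschitz | $O(T^{3/4})$ |
| Anonymous (2027) | Riemannian, with a barrier | Smooth | $\widetilde O(T^{2/3})$, if the iterates stay uniformly interior |
| Theorem 1 | Assumption 1, including all Hadamard manifolds | Lipschitz | $T^{1/2+o(1)}$, in total time $T^{1+o(1)}$ |

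In flat space, the Euclidean bounds are stronger than Theorem 1. Our contribution concerns curved domains.

Several ingredients have precedents.

- **Restarts.** Restarting on a certificate of negative regret appears in Hazan and Li (2016), Bubeck et al. (2021), Fokkema et al. (2024) and Bakhtiari et al. (2026).
- **Extensions.** Fokkema et al. (2024) extend a constrained bandit loss by a projection and a known penalty. Lemma 2 is a Riemannian substitute built from an infimal convolution.
- **Learning over transformations.** Learning a transformation and playing its fixed point or stationary distribution goes back to Blum and Mansour (2007) and Gordon et al. (2008). Zhang et al. (2024) use low-degree transformations and fixed points in expectation. The kernel of Bubeck et al. (2021) is also built from a stationary distribution.
- **Switching flows.** Bakhtin and Hurth (2012) and Bakhtin et al. (2017) obtain regularity of invariant measures from random switching times, the latter by integration by parts. Agazzi et al. (2023) study cyclic switching with random durations. The expansion (11) is an iterated-integral series in the sense of Chen (1957).
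- **The center update.** Its analysis is the usual squared-distance argument for Riemannian gradient descent (Zhang and Sra, 2016).

To our knowledge, two things are new here. One is the explicit switching order of Lemma 3, whose weights are bounded independently of the fields. The other is its use with convex models on comparator fields to obtain an efficient adversarial algorithm on manifolds.
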